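# Chained Boosting: A Sharp Risk Bound from Halting Rates and Stakes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test performance of a sequence of boosted stopping rules. Shelton, Huie, and Kan bounded the generalization gap of such a chain by a quantity quadratic in its length $s$. We keep their empirical loss and charge each stage only for the units it may halt, weighted by the cost still at stake for them. The bound allows unbounded costs and can be independent of $s$ even when nearly every unit visits every stage. For bounded costs and base classes of bounded VC dimension, it never grows faster than $\sqrt{s\ln(2s)}$ and has no logarithm of the sample size. We give a matching lower bound for every pattern of halting rates in which no stage halts more than half of its input, provided the margins are small and the base classes are not too small.

## 1 Long Pipelines

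Picture a production line with hundreds of inspection points, each of which uses a learned rule to decide whether to discard a part. On a healthy line most parts reach the end, and a few inspections account for most of the discards. A rule that seldom fires should have little room to overfit. So should a rule placed where the remaining outcomes all cost about the same.

The risk bound for chained boosting [1] reflects neither effect. The difficulty is that the rules are trained jointly, so the population seen by one stage depends on every rule before it. We show that the gap can nevertheless be split into one small charge per stage.

### 1.1 Problem Formulation

A unit $(x,c)$ is drawn from a distribution $P$. Stage $i\le s$ observes features $x_i$. Halting there costs $c_i\ge0$, and completing the pipeline costs $c_{s+1}\ge0$. We write $\hat P_n$ and $\hat E_n$ for frequencies and averages over $n$ independent training units.

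As in [1], stage $i$ has a base class $\mathcal H_i$ of $\pm1$-valued functions, closed under negation. A *chain* consists of one convex combination $g_i$ of members of $\mathcal H_i$ for each $i$. Fix margins $\theta_i\in(0,1]$, and put $y_i=g_i(x_i)/\theta_i$ and $y_{s+1}=+\infty$. The chain halts at $\tau=\min\{i:y_i>0\}$ and suffers loss $L=c_\tau$. The margin loss of [1] is

$$\phi_\theta=\sum_{i=1}^{s+1}c_iB_i,\qquad B_i=\min\{b(y_i),b(-y_1),\dots,b(-y_{i-1})\},$$

where $b(z)=\max(0,\min(1,1+z))$. For costs in $[0,1]$ and a common margin $\theta$, Theorem 3 of [1] states that with probability $1-\delta$,

$$E[L]\le \hat E_n[\phi_\theta]+\frac C\theta\sum_{i=1}^s(i+1)G_n(\mathcal H_i)+\sqrt{\frac{8\ln(2/\delta)}n}, \tag{1}$$

where $G_n$ is the Gaussian complexity. Throughout, $C$ denotes a universal constant that may change between occurrences, and suprema are assumed measurable.

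For base classes of VC dimension $d$, the middle term of (1) can be of order $s^2\sqrt{d/(\theta^2n)}$. Later contraction inequalities reduce $s^2$ to $s$ [2], or to $\sqrt s\,\ln^{3/2+\varepsilon}n$ [3].

To go further, define for $t\in(0,1]$

$$\mathcal E_t=\{i\le s+1:\ y_i>-t\text{ and }y_j<t\text{ for all }j<i\},\qquad L_t=\max_{i\in\mathcal E_t}c_i .$$

We call $\mathcal E=\mathcal E_1$ the set of *possible exits*. It equals $\{\tau\}$ when no score falls inside its margin. Since $i\in\mathcal E_t$ exactly when $B_i>1-t$, and $L_t$ is nondecreasing in $t$,

$$\psi:=\sum_{m\ge1}2^{-m}L_{2^{-m}}\le\int_0^1L_t\,dt\le\phi_\theta . \tag{2}$$

Let $q_i$ be the rate at which $i$ is a possible exit, and let $r_i=q_i+\dots+q_{s+1}$. Roughly, our main result (Theorem 8) charges stage $i$

$$(\text{cost at stake})\times\min\left\{q_i,\ \sqrt{\frac{d_i\,q_i\ln(er_i/q_i)}{\theta_i^2\,n}}\right\},$$

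where $d_i$ measures the VC dimension of $\mathcal H_i$ on a sample. Theorem 10 shows that this charge is necessary.

## 2 Approximation Scheme

We first show that, on a finite set $U$ of units, the loss of any chain has increasingly accurate approximations with short descriptions. We identify a chain with its scores $y=(y_{ik})$ for $i\le s$ and $k\in U$.

Let $v_i$ be $\theta_i^{-2}$ times the VC dimension of $\mathcal H_i$ on $U$. Closure under negation gives $v_i\ge1$. Taking convex hulls does not change Rademacher averages. Hence the standard bound for VC classes [4] gives, for all $k_1,\dots,k_m\in U$ and independent fair signs $\sigma_j$,

$$E\sup_y\Big|\frac1m\sum_{j=1}^m\sigma_jy_{ik_j}\Big|\le C\sqrt{v_i/m}. \tag{3}$$

### 2.1 Selecting a Stage

**Lemma 1.** *Fix a stage $i$, a nonempty $A\subseteq U$, thresholds $\zeta_k$, and a gap $\gamma\in(0,1]$. Call a tuple of elements of $A$* good *if every chain with $y_{ik}>\zeta_k+\gamma$ throughout the tuple has $y_{ik}>\zeta_k$ on all but at most $|A|/24$ units of $A$. For $m=\lceil Cv_i/\gamma^2\rceil$, at least half of the tuples in $A^m$ are good.*

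*Proof.* Clip $1-(y_{ik}-\zeta_k)/\gamma$ to $[0,1]$. Consider the largest absolute difference, over chains, between its mean on $A$ and its mean on a uniformly random tuple. By symmetrization, contraction [5], and (3), this has expectation at most $1/48$ when the constant in $m$ is large enough. Markov's inequality finishes the proof. $\square$

The next lemma finds, for most units, the first stage on a list whose score exceeds a threshold. Its error is proportional to the number of units that have such a stage.

**Lemma 2.** *Fix $I\subseteq\{1,\dots,s\}$, lists $\Lambda_k\subseteq I$, thresholds $\zeta_{ik}$, and numbers $\gamma_i\in(0,1]$ and $\epsilon_i>0$. Let $R_i=\{k:i\in\Lambda_k\}$. Let $F(y)$ count the units with $y_{ik}>\zeta_{ik}$ for some $i\in\Lambda_k$. There is a family $\mathcal P$ of maps $p$, with $p(k)\in\Lambda_k\cup\{s+1\}$ and*

$$\ln|\mathcal P|\le C\sum_{i\in I}\frac{v_i}{\gamma_i^2}\ln\Big(e+\frac{|R_i|}{\epsilon_i}\Big),$$

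*that has the following property. For every chain $y$, some $p\in\mathcal P$ has $p(k)\le s$ for at most $F(y)$ units, and all but at most $F(y)/12+2\sum_{i\in I}\epsilon_i$ units satisfy both:*

*(a) if $p(k)=i\le s$, then $y_{ik}>\zeta_{ik}$;*

*(b) $y_{ik}\le\zeta_{ik}+2\gamma_i$ for every $i\in\Lambda_k$ with $i<p(k)$.*

*Proof.* Discard stages with empty $R_i$. For $j=1,2$, let $p^y_j(k)$ be the first $i\in\Lambda_k$ with $y_{ik}>\zeta_{ik}+j\gamma_i$, or $s+1$ if there is none. Put $A^y_{ij}=\{k:p^y_j(k)=i\}$. For each $j$ we have $\sum_{i\in I}|A^y_{ij}|\le F(y)$.

A *signature* of $y$ has one entry for each pair $(i,j)$. The entry is blank if $|A^y_{ij}|<\epsilon_i$. Otherwise it is any good tuple for $A^y_{ij}$, with thresholds $\zeta_{ik}+(j-1)\gamma_i$, gap $\gamma_i$, and the length $m_i$ from Lemma 1.

Draw entries independently, each blank with probability $1/2$ and otherwise uniform on $R_i^{m_i}$. For any $y$, the result is a signature of $y$ with probability at least

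$$e^{-K}:=\prod_{i\in I}\Big(\tfrac14\,(1+|R_i|/\epsilon_i)^{-m_i}\Big)^2 .$$

Now pick representatives greedily. At each step, take a chain with smallest $F$ among those sharing no signature with an earlier representative. The signature sets of the representatives are disjoint, so there are at most $e^K$ of them. Let $\mathcal P$ consist of their maps $p_1^{y'}$.

Given $y$, let $y'$ be the first representative with which it shares a signature. Then $F(y')\le F(y)$, because $y$ was eligible when $y'$ was picked. Take $p=p_1^{y'}$.

For (a), consider $A^{y'}_{i1}$. If the shared entry is blank, this set has fewer than $\epsilon_i$ units. Otherwise the entry is good for $A^{y'}_{i1}$ and lies in $A^y_{i1}$, where $y_{ik}>\zeta_{ik}+\gamma_i$. So (a) fails on at most $|A^{y'}_{i1}|/24$ of its units.

If (b) fails at $k$, then $k\in A^y_{i2}$ for some $i<p(k)$, and hence $y'_{ik}\le\zeta_{ik}+\gamma_i$. Either $|A^y_{i2}|<\epsilon_i$, or the shared entry is good for $A^y_{i2}$ and lies in $A^{y'}_{i2}$, where $y'_{ik}>\zeta_{ik}+2\gamma_i$. In the second case there are at most $|A^y_{i2}|/24$ such units. Summing over $i$ proves the lemma. $\square$

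### 2.2 Full Approximation

Call the costs on $U$ *simple* if they all lie in $\{0,1\}$ or all lie in $\{-1,0\}$. With simple costs, each unit also comes with an initial segment of $\{1,\dots,s\}$, its *live* stages, such that every other stage costs $c_{s+1}$. Fix weights $\pi_i\in(0,1]$ and put $\Pi=\sum_i\pi_i$.

**Definition 3.** *Given $N_i,M_i\ge0$ and $a_i>0$ for $i\le s$, put $\mu_i=\sqrt{a_i/N_i}\in(0,\infty]$. These numbers are* admissible *for a chain if:*

- *(A1) for each $\lambda>0$, at most $\sum_{\mu_i>\lambda}N_i$ units have a live possible exit $i$ with $\mu_i>\lambda$;*
- *(A2) $M_i\ge N_i+\dots+N_s$, and at most $M_i$ units have $i$ live and $y_{jk}<1$ for all $j<i$;*
- *(A3) $a_i\ge v_i\ln(eM_i/N_i)+\ln(1/\pi_i)$ whenever $N_i>0$.*

A *level* is a number $\lambda\in\{1,\frac12,\frac14,\dots\}$. Define

$$\Phi(\lambda)=\sum_iN_i\min\{1,(\mu_i/\lambda)^{5/4}\},\qquad\Gamma=\sum_i\min\{N_i,\sqrt{a_iN_i}\}.$$

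Comparing terms and summing geometric series gives

$$\Phi(\lambda)\le\Phi(\lambda/2)\le3\Phi(\lambda),\qquad\sum_{\text{levels }\lambda}\lambda\Phi(\lambda)\le C\Gamma. \tag{4}$$

**Lemma 4.** *Fix simple costs and $t\in(0,1]$. There are probability distributions $\rho_{t,\lambda}$, one per level, with the following property. For every chain and all numbers admissible for it, there are vectors $u_{t,\lambda}$, assigning to each unit one of its own costs, such that:*

*(i) $\ln(1/\rho_{t,\lambda}(u_{t,\lambda}))\le\Pi+C\lambda^2\Phi(t\lambda)$;*

*(ii) $u_{t,\lambda}$ and $u_{t,\lambda/2}$ differ on at most $C\Phi(t\lambda)$ units;*

*(iii) $L\le u_{t,\lambda}\le L_t$ on all but at most $C\Phi(t\lambda)$ units.*

*Proof.* Replacing $(y,v_i,a_i)$ by $(y/t,v_i/t^2,a_i/t^2)$ preserves (3) and admissibility, and turns $\Phi(\lambda)$ into $\Phi(t\lambda)$. So we may take $t=1$.

**Pointers.** Each unit holds a pointer $p(k)$, which is a live stage or $s+1$. Our approximation is the cost at the pointer. Let $\zeta_{ik}=-\frac12$ if the cost of unit $k$ at stage $i$ is the higher of the two cost values, and $\zeta_{ik}=\frac12$ otherwise. Given tolerances $\beta_i\in[0,\frac12)$, a pointer is

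- *early* if $p(k)=i\le s$ and $y_{ik}<\zeta_{ik}-\beta_i$;
- *late* if $y_{ik}>\zeta_{ik}+\beta_i$ for some live $i<p(k)$.

It is *wrong* if it is early or late.

Suppose $p=p(k)$ is not wrong. Then $y_{jk}<1$ for all live $j<p$. If $p\le s$, then also $y_{pk}>-1$, so $p\in\mathcal E$. If $p=s+1$, the first stage with score at least $1$ lies in $\mathcal E$, is not live, and so costs $c_{s+1}$. In both cases $c_p\le L_1$.

Also $L\le c_p$. Otherwise $c_\tau$ is high and $c_p$ is low. Then $y_{pk}>0$, so $\tau<p$. Stage $\tau$ is live, because either $p$ is live or $c_\tau\ne c_{s+1}$. Since $y_{\tau k}>0>\zeta_{\tau k}+\beta_\tau$, the pointer is late, a contradiction.

**Schedule.** Stage $i$ is *active* at level $\lambda$ if $\mu_i\le\lambda$. Its *age* is then $l_i=\lfloor\log_2(\lambda/\mu_i)\rfloor$, and we set

$$\gamma_i=2^{-l_i/4}/32,\qquad\epsilon_i=v_i2^{l_i/2}/\lambda^2 .$$

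Since $v_i\le a_i$, we have $\epsilon_i\le N_i(\mu_i/\lambda)^{3/2}\le N_i$. Let $\bar\epsilon$ be the sum of the $\epsilon_i$ over active stages. The pointers are built as in Figure 1. Every tolerance stays below $\frac1{16}\sum_{l\ge0}2^{-l/4}<\frac12$.

> While no stage is active, set every $p(k)=s+1$ and every $\beta_i=0$. At each subsequent level, in increasing order, let $I$ be the set of active stages and do the following.
>
> 1. **Release.** Apply Lemma 2 to $-y$, with lists $\{p(k)\}\cap I$ and thresholds $-\zeta_{ik}+\beta_i$. Wherever a stage is selected, reset $p(k)$ to $s+1$.
> 2. **Advance.** Apply Lemma 2 to $y$, listing the live active stages before $p(k)$, with thresholds $\zeta_{ik}+\beta_i$. Wherever a stage is selected, move $p(k)$ to it.
> 3. Add $2\gamma_i$ to $\beta_i$ for each $i\in I$.

Figure 1: Pointer Refinement

**Errors.** Let $D_\lambda$ count the wrong pointers after level $\lambda$, and write $D=D_{\lambda/2}$. In the release step $F\le D$. So at most $D$ pointers move, and at most $2D$ are then wrong. In the advance step $F\le2D$, so at most $2D$ more move.

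The two steps have at most $D/4+4\bar\epsilon$ exceptional units in total. Under the new tolerances, no other pointer is early, or late because of an active stage. If such a pointer is late, the first stage responsible is an inactive live possible exit. By (A1), this happens for at most $\sum_{\mu_i>\lambda}N_i\le\Phi(\lambda)-\bar\epsilon$ units. Therefore

$$D_\lambda\le D_{\lambda/2}/4+4\Phi(\lambda).$$

The same use of (A1) gives $D_\lambda\le\Phi(\lambda)$ while no stage is active. Induction with (4) yields $D_\lambda\le16\Phi(\lambda)$, which proves (ii) and (iii).

**Description length.** By (A2), $|R_i|\le M_i+2D$ in both steps. So each family from Lemma 2 has log-cardinality at most

$$C\lambda^2\sum_{i\in I}\epsilon_i\ln\Big(e+\frac{M_i}{\epsilon_i}\Big)+C\lambda^2\sum_{i\in I}\epsilon_i\ln\Big(1+\frac{2D}{M_i}\Big). \tag{5}$$

We have $M_i/\epsilon_i\le4^{l_i+1}(M_i/N_i)(a_i/v_i)$. By (A3) and $v_i\ln(a_i/v_i)\le a_i$, stage $i$ contributes to the first part of (5) at most

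$$Ca_i(l_i+1)2^{l_i/2}\le Ca_i(\lambda/\mu_i)^{3/4}=C\lambda^2N_i(\mu_i/\lambda)^{5/4}. \tag{6}$$

For the second part, use $\ln(1+x)\le\sqrt x$ and $M_i\ge\sum_{j\in I,\,j\ge i}\epsilon_j$:

$$\sum_{i\in I}\epsilon_i\sqrt{2D/M_i}\le\int_0^{\bar\epsilon}\sqrt{2D/x}\,dx=2\sqrt{2D\bar\epsilon}\le C\Phi(\lambda).$$

Thus (5) is at most $C\lambda^2\Phi(\lambda)$. By (4), this quantity is multiplied by at most $3/4$ when $\lambda$ is halved. So the total over all levels up to $\lambda$ is also at most $C\lambda^2\Phi(\lambda)$.

Define $\rho_{1,\lambda}$ by an experiment that involves neither the chain nor the admissible numbers. Independently declare each stage active at level $\lambda$ with probability $\pi_i/(1+\pi_i)$, and give each active stage age $l\ge0$ with probability $2^{-l-1}$. This fixes the schedule at all levels up to $\lambda$. Then run Figure 1, choosing uniformly from each family. The families depend only on the schedule and the earlier choices.

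The negative log-probability of drawing the correct schedule is at most $\Pi+\sum_{i\in I}(\ln(1/\pi_i)+l_i+1)$. By (A3) and (6), this is at most $\Pi+C\lambda^2\Phi(\lambda)$. This proves (i). $\square$

## 3 Performance Bounds

Let $U$ consist of $n$ pairs. Independent fair coins assign one member of each pair to the training sample and the other to a ghost sample. Write $T(w)$ and $T'(w)$ for the sums of a vector $w$ over these two samples.

**Lemma 5.** *Suppose the costs are simple and vanish outside a set of $N_0$ units. For each $z\ge1$, with probability at least $1-e^{-z}$, all chains and all numbers admissible for them satisfy*

$$T'(L)-T(\psi)\le C\Gamma+C\sqrt{N_0(\Pi+z)}.$$

*Proof.* The left side is at most $N_0$, so assume $\Pi+z<N_0$. Put $S=T'-T$. If $w\in\{-1,0,1\}^U$ has $|w|$ nonzero entries, then $Ee^{\lambda S(w)}\le e^{\lambda^2|w|}$. Fix a distribution $\rho$ on such vectors and a sign. By a union bound, with probability at least $1-e^{-z'}$,

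$$\pm S(w)\le\lambda|w|+\frac{\ln(1/\rho(w))+z'}{\lambda}\quad\text{for all }w. \tag{7}$$

When $w$ is a function of two vectors from Lemma 4, we take for $\rho$ the image of the product of their distributions. Write $u_m=u_{2^{-m},1}$.

Choose a level $\lambda_0$ within a factor $2$ of $\sqrt{(\Pi+z)/N_0}$, and let $\lambda_j=2^j\lambda_0$ run up to $1$. Apply (7) with $\lambda=\lambda_j$ and $z'=z+j+2$. For $j=0$ apply it to $u_{1/2,\lambda_0}$, and for $j\ge1$ to $u_{1/2,\lambda_j}-u_{1/2,\lambda_{j-1}}$. Summing, and using Lemma 4 and (4),

$$S(u_1)\le\lambda_0N_0+C\sum_j\Big(\lambda_j\Phi(\lambda_j)+\frac{\Pi+z+j}{\lambda_j}\Big)\le C\Gamma+C\sqrt{N_0(\Pi+z)}. \tag{8}$$

It remains to handle the arbitrarily small margins in $\psi$. Put $J=T'(u_1-L)$. By Lemma 4(iii),

$$T'(L)-T(L_{1/2})\le S(u_1)-J+C\Phi(1/2). \tag{9}$$

For $m\ge2$, let $w_m=\max(u_1-u_m,0)$ and $Q_m=\Phi(2^{-m})+\Pi+z+m$. Apply (7) to $-S(w_m)$ with $\lambda=1/3$ and $z'=z+m+2$. Since $|w_m|=T(w_m)+T'(w_m)$, this gives

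$$T(w_m)\le2T'(w_m)+CQ_m .$$

Wherever $u_1\ge L$ and $u_m\ge L$, we have $w_m\le u_1-L$. Hence $T'(w_m)\le J+CQ_m$. Also $T(L_{2^{-m}})\ge T(u_1)-T(w_m)-CQ_m$. Together these give

$$T'(L)-T(L_{2^{-m}})\le S(u_1)+J+CQ_m. \tag{10}$$

Add (9) with weight $1/2$ and (10) with weights $2^{-m}$. The terms in $J$ cancel. By (4), $\sum_m2^{-m}Q_m\le C(\Gamma+\Pi+z)$, so (8) yields the claim. The failure probabilities sum to less than $e^{-z}$. $\square$

The main theorem uses two more definitions.

**Definition 6.** *The* stake *of a unit at stage $i$ is $\Delta_i=\max_{j\ge i}c_j-\min_{j\ge i}c_j$. With $\bar P=(P+\hat P_n)/2$, define for $\xi\ge0$ and $1\le i\le s$*

$$q_i(\xi)=\bar P(i\in\mathcal E,\ \Delta_i>\xi),\qquad r_i(\xi)=\sum_{j=i}^{s+1}\bar P(j\in\mathcal E,\ \Delta_i>\xi),$$

*and let $q_0(\xi)=\bar P(\max_jc_j>\xi)$.*

**Definition 7.** *Let $\hat d_i$ be the VC dimension of $\mathcal H_i$ restricted to the training sample, and let $d_i=\hat d_i+E\hat d_i$.*

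The number $d_i$ is finite for every base class, and is at most twice the VC dimension.

**Theorem 8.** *Fix margins $\theta_i\in(0,1]$, weights $\pi_i\in(0,1]$ with sum $\Pi$, and $\delta\in(0,1)$. For any distribution with nonnegative costs, with probability at least $1-\delta$, every chain satisfies*

$$\begin{aligned}E[L]\le\hat E_n[\phi_\theta]&+C\sum_{i=1}^s\int_0^\infty\min\left\{q_i(\xi),\sqrt{\frac{q_i(\xi)}n\Big(\frac{d_i}{\theta_i^2}\ln\frac{er_i(\xi)}{q_i(\xi)}+\ln\frac1{\pi_i}\Big)}\right\}d\xi\\&+C\sqrt{\frac{\Pi+\ln(3/\delta)}n}\int_0^\infty\sqrt{q_0(\xi)}\,d\xi .\end{aligned}$$

*Terms with $q_i(\xi)=0$ are zero.*

*Proof.* We may assume the last integral is finite, in which case the costs are integrable. Draw a ghost sample, pair it with the training sample, and condition on the unordered pairs. This puts us in the setting of Lemma 5.

We split the costs into layers:

$$c_i=\int_0^\infty\Big(\mathbf 1[c_i>c_{s+1}+\xi]-\mathbf 1[c_i<c_{s+1}-\xi]+\mathbf 1[c_{s+1}>\xi]\Big)\,d\xi .$$

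For each $\xi$, each of the three signed terms is a system of simple costs, with stage $i$ live when $\Delta_i>\xi$. Each vanishes outside the $N_0(\xi)$ units with $\max_jc_j>\xi$. For a fixed unit, each is a nondecreasing function of $c_i$. So a costliest stage in $\mathcal E_t$ is costliest in every layer, and both $L$ and $\psi$ are the integrals of their layers.

For a given chain and $\xi$, take

$$N_i=\#\{k:i\in\mathcal E,\ \Delta_i>\xi\},\qquad M_i=\sum_{j=i}^{s+1}\#\{k:j\in\mathcal E,\ \Delta_i>\xi\},$$

with equality in (A3). Condition (A1) is a union bound. Condition (A2) holds because stakes are nonincreasing in $i$ and the first stage with score at least $1$ is a possible exit. Moreover $\Gamma\le\sum_i\Gamma_i(N_i,M_i,v_i)$, where

$$\Gamma_i(N,M,v)=\min\Big\{N,\ \sqrt{vN\ln(eM/N)}+\sqrt{N\ln(1/\pi_i)}\Big\}.$$

On $\{0\le N\le M,\ v\ge0\}$, this function is nondecreasing in each argument. It is also jointly concave, because $N\ln(eM/N)$ and the geometric mean are.

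For each layer, let $Y_{\xi,j}\ge0$ (with $j=1,2,3$) be the least number such that every chain has

$$T'(L)-T(\psi)\le C\sum_i\Gamma_i(N_i,M_i,v_i)+C\sqrt{N_0(\xi)}\,Y_{\xi,j}$$

in that layer. By Lemma 5, $Y_{\xi,j}^2>\Pi+z$ has probability at most $e^{-z}$ for $z\ge1$. Hence $Ee^{(Y_{\xi,j}^2-\Pi)/2}\le3$.

Put $\Omega=\int_0^\infty\sqrt{N_0(\xi)}\,d\xi$. Let $Y$ be the average of the $Y_{\xi,j}$ with weights $\sqrt{N_0(\xi)}/(3\Omega)$, or $0$ if $\Omega=0$. The weights do not depend on the coins, so convexity gives $Ee^{(Y^2-\Pi)/2}\le3$. For the original costs, every chain satisfies

$$T'(L)-T(\psi)\le C\sum_i\int_0^\infty\Gamma_i(N_i,M_i,v_i)\,d\xi+C\Omega Y .$$

Now fix the training sample and the chain, and take the expectation $E'$ over the ghost sample. We have $E'N_i=2nq_i(\xi)$ and $E'M_i=2nr_i(\xi)$. A shattered subset of $U$ splits into shattered subsets of the two samples, so $E'v_i\le d_i/\theta_i^2$. Apply Jensen's inequality to the first term, and the Cauchy–Schwarz and Minkowski inequalities to the second:

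$$n\big(E[L]-\hat E_n[\psi]\big)\le C\sum_i\int_0^\infty\Gamma_i\big(2nq_i(\xi),2nr_i(\xi),d_i/\theta_i^2\big)\,d\xi+C\sqrt{E'Y^2}\int_0^\infty\sqrt{2nq_0(\xi)}\,d\xi .$$

The quantity $E'Y^2$ does not depend on the chain. By Jensen's and Markov's inequalities, it is at most $\Pi+2\ln(3/\delta)$ with probability at least $1-\delta$. Divide by $n$ and use (2). $\square$

**Corollary 9.** *Suppose the costs lie in $[0,1]$. Put $q_i=\bar P(i\in\mathcal E)$ and $r_i=q_i+\dots+q_{s+1}$. Each of the following holds for all chains with probability at least $1-\delta$:*

$$E[L]\le\hat E_n[\phi_\theta]+C\sum_{i=1}^s\min\left\{q_i,\sqrt{\frac{q_i}n\Big(\frac{d_i}{\theta_i^2}\ln\frac{er_i}{q_i}+\ln\frac1{\pi_i}\Big)}\right\}+C\sqrt{\frac{\Pi+\ln(3/\delta)}n}, \tag{11}$$

$$E[L]\le\hat E_n[\phi_\theta]+C\sqrt{\frac{\ln(2s)\sum_id_i/\theta_i^2+\ln(3/\delta)}n}. \tag{12}$$

*Proof.* All layers vanish for $\xi\ge1$, so (11) follows from the monotonicity of $\Gamma_i$.

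For (12), repeat the preceding proof with $\pi_i=1$ and different admissible numbers. Let $V=\sum_iv_i$ and $\bar v_i=v_i+V/s$. Take $N_i=n\bar v_i/V$, $M_i=2n$, and $a_i=\bar v_i\ln(2es)$. All $\mu_i$ are equal and $\sum_iN_i=|U|$, which gives (A1) and (A2). Also $M_i/N_i\le2s$, which gives (A3). Then $\Gamma\le2\sqrt{nV\ln(2es)}$, which is concave in $V$. Finally, $\Pi=s\le\sum_id_i/\theta_i^2$. $\square$

### 3.1 Lower Bound

**Theorem 10.** *Let $(q_1,\dots,q_{s+1})$ be a positive probability vector with tail sums $r_i$, and suppose $q_i\le r_i/2$ for $i\le s$. Put $\ell_i=\ln(er_i/q_i)$. Take margins $\theta_i\le1/16$, integers $d_i\ge C\ln(\ell_i/\theta_i)$, and numbers $\kappa_1\ge\dots\ge\kappa_s>0$.*

*There are base classes with $|\mathcal H_i|\le2^{d_i}$ and a distribution with $\Delta_i\le\kappa_i$ and costs at most $\kappa_1$ such that, for every $n$, some randomized learner has expected gap $E[L]-\hat E_n[\phi_\theta]$ at least*

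$$\frac1C\sum_{i=1}^s\kappa_i\min\left\{q_i,\sqrt{\frac{d_iq_i\ell_i}{\theta_i^2n}}\right\}. \tag{13}$$

*Its chain has $|g_i|\ge\theta_i$ everywhere and halts at stage $i$ with probability $q_i$. The expected fraction of the training sample that it halts there is also $q_i$.*

*Proof.* We build one stage, dropping its index. Let $B=\lfloor r/q\rfloor\ge2$ and $m=\lfloor d/(1000\theta^2)\rfloor$. The feature space has $m$ blocks of $B$ cells, each cell of probability $q/(rm)$, and one spare point carrying the remaining mass. A *transversal* contains one cell from each block, so it has probability $q/r$.

**The base class.** Put $\eta=2\theta$. For large $C$ we have $m\ge1/\eta$. Let $h$ be a uniformly random sign function. For a transversal $A$, let $W_A$ be the event $\sum_{x\in A}h(x)\ge4\eta m$. The least attainable average of $h$ on $A$ within $W_A$ is at most $6\eta$. The usual entropy estimate for binomial coefficients therefore gives

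$$\omega:=\Pr(W_A)\ge e^{-36\eta^2m}/(m+1).$$

Consider $\mathbf 1_{W_A}(h(x)-3\eta)$ for $x\in A$, and $\mathbf 1_{W_A}(\eta-h(x))$ for $x\notin A$. By symmetry, each has mean at least $\eta\omega$. Draw $2^{d-2}$ independent copies of $h$. By Hoeffding's inequality, the sample means are positive for all $A$ and $x$, except with probability at most

$$B^m(mB+1)\exp(-2^{d-3}\eta^2\omega^2)\le\exp\Big(3m\ell-\frac{\theta^2e^{0.4d}}{2(m+1)^2}\Big)<1.$$

The last step uses $d\ge C\ln(\ell/\theta)$.

Fix a successful draw, and let $\mathcal H$ consist of these functions, the constant $1$, and their negations. The average $\bar h$ of the drawn functions that lie in $W_A$ is above $3\eta$ on $A$ and below $\eta$ elsewhere. So the convex combination $g=(\bar h-2\eta)/(1+2\eta)$ is at least $\theta$ on $A$ and at most $-\theta$ elsewhere.

**The learner.** Let all features and costs be independent, with $c_i$ uniform on $\{0,\kappa_i\}$ and $c_{s+1}=0$. Every choice of transversals gives halting probabilities $q_i$, risk $\sum_i\kappa_iq_i/2$, and $\phi_\theta=L$.

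The learner treats the stages in order. At stage $i$, it gives each surviving training unit the sign $+1$ if $c_i=0$ and $-1$ otherwise, and sums the signs in each cell. It converts each sum into a uniform variable by the randomized probability integral transform, given the number of survivors in that cell. In each block it chooses the cell with the largest uniform variable.

Given all features and the earlier stages, these variables are independent and uniform. Hence the choices are independent of the features, and the number $X$ of survivors in a chosen cell is binomial with mean $\bar X=nq_i/m_i$. Given $X$, the chosen sum is distributed as the maximum of $B_i$ independent sums of $X$ fair signs. For $B_i\ge2$, such a maximum has mean at least $C^{-1}\min\{X,\sqrt{X\ln B_i}\}$, a standard consequence of the tail estimates in [6]. Note also that $\ell_i\le C\ln B_i$.

Let $X'$ be binomial with the same success probability as $X$ and one trial fewer. Since $\Pr(X'\le2\bar X)\ge1/2$,

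$$E\min\{X,\sqrt{X\ell_i}\}=\bar X\,E\min\Big\{1,\sqrt{\ell_i/(1+X')}\Big\}\ge C^{-1}\min\{\bar X,\sqrt{\bar X\ell_i}\}.$$

A chosen cell with sign sum $Z$ contributes $\kappa_i(X-Z)/(2n)$ to the empirical loss. Summing over the $m_i$ blocks and over the stages gives (13). $\square$

Theorem 8 matches (13). Take $\pi_i=q_i$, so that $\Pi\le1$. If $q_i\le r_i^{3/2}$, then $\ln(1/\pi_i)\le3\ell_i$. For the remaining stages,

$$\sum\sqrt{q_i\ln(1/q_i)}\le\sum(r_i-r_{i+1})\,r_i^{-3/4}\sqrt{\tfrac32\ln(1/r_i)}\le\int_0^1x^{-3/4}\sqrt{\tfrac32\ln(1/x)}\,dx\le C .$$

Now integrate over $\delta$ and use the concavity of $\Gamma_i$. Every learner with these dimensions, costs, stakes, and expected exit rates has expected gap at most a constant times (13), plus $C\kappa_1/\sqrt n$.

## 4 Application

We illustrate the bounds with a common margin $\theta$, base classes of VC dimension at most $d$, and fixed $\delta$. Let $\varepsilon_n=\sqrt{d/(\theta^2n)}$, the rate for a single stage. Costs lie in $[0,1]$ except in the last example.

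**Arbitrary pipelines.** By (12), the gap is $O(\varepsilon_n\sqrt{s\ln(2s)})$. Theorem 10 with $q_i=1/(2s)$ shows that this order is attained whenever it is below one and $d,\theta$ satisfy that theorem's conditions.

**High-yield lines.** Suppose $q_i=O(i^{-\alpha})$ for $i\le s$, with $\alpha>2$. Taking $\pi_i=i^{-2}$ in (11) gives $O(\varepsilon_n)$ for every $s$. This holds even if 99% of the units pass through all stages.

**Confident chains.** If every unit has a single possible exit, then $q$ is a probability vector, with Shannon entropy $H(q)$. Taking $\pi_i=1$ in (11) and applying Cauchy–Schwarz gives $O(\varepsilon_n\sqrt{s(1+H(q))})$.

**Rare expensive units.** If $\max_jc_j$ has a finite moment of some order above $2$, the integrals in Theorem 8 converge and the rate in $n$ remains $n^{-1/2}$. Bound (1) does not apply to such costs.

## 5 Related Work

The most direct improvements of (1) come from vector contraction. For costs in $[0,1]$, the function $\max_ic_iB_i$ lies between $L$ and $\phi_\theta$ and is 1-Lipschitz in $y$ for the sup norm. Maurer's inequality [2] therefore removes the factor $i+1$ from (1). The inequality of Foster and Rakhlin [3] gives $\sqrt s\,\ln^{3/2+\varepsilon}n$ times a worst-case complexity. Attias and Kontorovich [7] bound the fat-shattering dimension of Lipschitz aggregates with a factor $\ln^{1+\varepsilon}s$. None of these results uses halting rates or stakes, and (12) removes their extra logarithms for chains. That one logarithm is needed for unions of unthresholded binary rules was shown by Eisenstat and Angluin [8].

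Other bounds do depend on how the data flow. Trapeznikov, Saligrama, and Castañón [9] analyze two boosted stages through the number of examples *reaching* the second, which gives no saving on a high-yield line. Closer to our aim are Golea et al. [10], who introduce an effective number of leaves for decision trees, and DeSalvo, Mohri, and Syed [11], who cap the charge for a leaf by the fraction of examples it classifies correctly. Our cap $q_i$ is in the same spirit, but Theorem 8 also shrinks the complexity term itself. Guo, Wu, and Yiu [12] use the entropy of the exit depth in PAC-Bayesian bounds for early-exit networks.

For a single voting classifier, Larsen and Schalburg [13] give tight bounds over finite base classes. For VC classes, Høgsgaard and Larsen [14] give nearly tight bounds, and Høgsgaard [15] settles the case of zero margin error. These bounds improve when the training loss is small, an effect we do not pursue.

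Our proofs borrow several ideas. Lemma 1 is the usual margin argument [16]. Comparing functions that agree on a random sample is the idea behind Haussler's packing bound [17]. Chaining with a prior at each level follows Audibert and Bousquet [18], and the removal of the ghost sample follows Panchenko [19]. Random base classes were used for margin lower bounds by Grønlund et al. [20].

Alon, Hanneke, Moran, and Waknine [21] also combine nets with a margin and aligned successive approximations. They show that global covers of partial concept classes can require a squared logarithm. Lemma 2 needs only one, because it describes just the units on which the current approximation is wrong.

## 6 Conclusions

The generalization gap of a jointly trained chain is controlled by a sum of stage charges, each determined by the stage's dimension, margin, exit rate, and stakes. In the range of Theorem 10, this sum is exact up to a constant factor and an additive $O(\kappa_1/\sqrt n)$.

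Three limitations remain. First, the lower bound does not cover stages that halt nearly everything they see, and a smaller charge may be possible there. Second, our exit rates involve the true distribution, as the Gaussian complexities in (1) do, although those in (11) can be estimated from fresh units without observing costs. Third, when $G_n(\mathcal H_i)$ is far below $\sqrt{d_i/n}$, the Gaussian bounds from [1] and [2] can be smaller than ours.
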